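# When a Strategic Buyer Is Easier than a Truthful One: A Threshold at √2 in Deterministic Non-parametric Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider deterministic pricing in repeated posted-price auctions with adversarial $d$-dimensional contexts and a strategic buyer whose valuation is Lipschitz. Drutsa (2020) obtained regret $O(T^{d/(d+1)})$, which is the optimal rate against a truthful buyer. We determine the optimal rate against *regular* strategic buyers: the discount is bounded away from 0 and 1, the belief about future contexts has a density bounded above and below, and the valuation is not uniformly small. The rate is $\Theta(\sqrt{T/\log T})$ for $d=1$, strictly below the truthful one, and $\Theta(T^{d/(d+1)})$ for $d\ge2$. For $\beta$-Hölder valuations, $\beta\le1$, the truthful rate can be beaten if $d/\beta<\sqrt2$ and cannot be beaten if $d/\beta>\sqrt2$. If the seller also knows a set of worthless goods of constant volume, the gain is polynomial: the Lipschitz rate becomes $O(\log T)$ for $d=1$ and $\Theta(T^{(d-1)/d})$ for $d\ge2$.

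## 1. Introduction

An ad exchange often sells a long sequence of different impressions to one advertiser, who knows that his decisions affect later prices. Such foresight is usually treated as an obstacle, and an algorithm is considered optimal once it performs as well as is possible against a truthful buyer. The algorithm PELS of Drutsa (2020) reaches this standard for Lipschitz valuations: its regret matches the truthful lower bound $\Omega(T^{d/(d+1)})$ of Mao et al. (2018).

That lower bound concerns a buyer who ignores the future. The decision of a forward-looking buyer also depends on his values for goods that he only expects to see, so it can carry more information. We ask how far this lets the seller improve on PELS.

We keep the model of Drutsa (2020), with deterministic algorithms and adversarial contexts, and restrict attention to regular buyers (Def. 1). For Lipschitz valuations, the minimax regret is as follows.

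| Buyer | $d=1$ | $d\ge2$ |
|---|---|---|
| Truthful (Mao et al., 2018) | $\Theta(\sqrt T)$ | $\Theta(T^{d/(d+1)})$ |
| Regular strategic (Th. 1–3 and PELS) | $\Theta(\sqrt{T/\log T})$ | $\Theta(T^{d/(d+1)})$ |
| Regular strategic, with a known worthless set of constant volume (Th. 4) | $O(\log T)$ | $\Theta(T^{(d-1)/d})$ |

Our algorithms are horizon-independent and know neither the discount nor the belief. Our lower bounds hold even if the seller knows the horizon, the discount and the belief.

The main contribution is the second row, together with the location of the change between its entries at $d/\beta=\sqrt2$ for $\beta$-Hölder valuations. The intuition is as follows. The seller has to learn about $N=T^{d/(d+\beta)}$ values to precision $\varepsilon=N^{-\beta/d}$, and each rejection costs a constant. If she bundles the current good with options on the next one, a single rejection can answer $\Theta(\log T)$ questions. The uncertain part of such a bundle is worth about $\varepsilon/\sqrt N$, while the value of the current good can be known only to about $T^{-\beta/d}$. The first quantity dominates exactly when $d^2<2\beta^2$.

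## 2. Setup of Repeated Contextual Auctions

Let $\mathbb X=[0,1]^d$ carry the $\ell_\infty$-norm, and let $\beta\in(0,1]$. The private valuation $v:\mathbb X\to[0,1]$ satisfies $|v(x)-v(y)|\le\|x-y\|^\beta$. In round $t$, both parties see a context $x_t$, the seller posts a price $p_t\ge0$, and the buyer accepts ($a_t=1$) or rejects ($a_t=0$). The price is a deterministic Borel function of $x_t$ and the history $\mathfrak h_t=(x_{1:t-1},a_{1:t-1})$. This function is announced in advance.

The buyer knows the horizon $T$, discounts at rate $\gamma$, and believes that future contexts are i.i.d. with law $D$. In each round he maximizes his expected discounted surplus, breaking ties by an arbitrary measurable rule. The actual contexts need not resemble $D$. The strategic regret is
$$\mathrm{SReg}=\sum_{t=1}^T\big(v(x_t)-a_tp_t\big).$$

**Definition 1.** Fix $\kappa\in(0,1/4]$. A buyer is *regular* if $\gamma\in[\kappa,1-\kappa]$, $D$ has a density with values in $[\kappa,1/\kappa]$, and $\max v\ge\kappa$.

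The seller knows $d,\beta,\kappa$. The constants $c,C>0$ and those in asymptotic notation depend only on these three parameters. We write $|X|$ for volume and $z_+=\max\{z,0\}$. For a regular buyer, the set $V=\{v\ge3\kappa/4\}$ has volume at least $c_0=(\kappa/4)^{d/\beta}$.

## 3. Related Work and Background

**Related Work.** Regret against a discounting buyer was introduced by Amin et al. (2013; 2014), and penalization was developed by Mohri & Munoz (2014) and Drutsa (2017). Lipschitz pricing was studied by Mao et al. (2018) for a truthful buyer, by Zuo (2023) under corrupted feedback, and by Drutsa (2020), the closest work to ours, for a strategic buyer. Zuo (2026) beats the non-contextual posted-price rate by allowing menus, and analyzes regret as lost trade plus information rent. We use this decomposition, but only posted prices.

Several of our tools are borrowed:

- Delayed use of feedback comes from Haghtalab et al. (2022).
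- Charging now for expected future surplus is standard in dynamic mechanism design (Papadimitriou et al., 2016), and profiting from a customer's mistaken beliefs appears in Eliaz & Spiegler (2006).
- Sending many bits through the position of one costly symbol is pulse-position modulation (see Verdú, 1990).
- The adversary of Th. 3 is modeled on statistical query lower bounds (Kearns, 1998).

To our knowledge, no earlier algorithm beats the truthful rate for the non-parametric class considered here.

**Background on Pricing Algorithms.** For $\beta=1$ and $\gamma\le1-\kappa$, PELS has regret $O(T^{d/(d+1)})$ for all beliefs and contexts (Drutsa, 2020, Th. 1). It *isolates* regions of $\mathbb X$, so that decisions in one region do not affect prices in another. Our algorithms couple the regions.

Against a truthful buyer, the regret is $\Omega(T^{d/(d+\beta)})$ by a standard argument (cf. Mao et al., 2018). Show each of $N\asymp T^{d/(d+\beta)}$ grid points in a fixed cube $\lfloor T/N\rfloor$ times. Give a point a base value of at least $1/4$ if the seller ever prices above that value there, and a value larger by $cN^{-\beta/d}$ otherwise. Every point then costs $\Omega(1)$.

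## 4. Search Tools

### 4.1. Auxiliary Definitions

Let $U^v(\mathfrak h)$ be the buyer's optimal expected surplus after history $\mathfrak h$, discounted to the next round. It is zero after round $T$, and
$$Q^v_a(\mathfrak h,x)=a\big(v(x)-p(\mathfrak h,x)\big)+\gamma U^v(\mathfrak h,x,a),\qquad G^v=\max_aQ_a^v,\qquad U^v(\mathfrak h)=\int G^v(\mathfrak h,x)\,dD(x).$$
Define the *threshold* $\tau^v$ by $Q_1^v-Q_0^v=v(x)-\tau^v(\mathfrak h,x)$, and put $H=1/(1-\gamma)$. We have $0\le U^v\le H$. Replacing $v$ by $v'$ changes the surplus of any fixed strategy by at most $H\|v-v'\|_{L_1(D)}$. Hence
$$|\tau^v-p|\le H,\qquad|\tau^v-\tau^{v'}|\le2H\|v-v'\|_{L_1(D)}.\tag{1}$$

For arbitrary decisions,
$$v(x_t)-a_tp_t=(1-a_t)v(x_t)+Q^v_{a_t}(\mathfrak h_t,x_t)-\gamma U^v(\mathfrak h_{t+1}).$$
Suppose that $v$ is random and that each $x_t\sim D$ is independent of $(v,\mathfrak h_t)$. With $G_t=G^v(\mathfrak h_t,x_t)$ we have $\mathbb EU^v(\mathfrak h_t)=\mathbb EG_t$, so
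$$\mathbb E\sum_t\big(v(x_t)-a_tp_t\big)\ge\mathbb E\sum_t\Big[(1-a_t)v(x_t)+(1-\gamma)G_t-\big(G_t-Q^v_{a_t}(\mathfrak h_t,x_t)\big)\Big].\tag{2}$$

In upper bounds, we analyze only the rounds $t\le T-3$, since the others cost at most 3. If an instruction cannot be carried out, which happens only off the optimal path or in those last rounds, the algorithm posts price 2 from then on.

### 4.2. Localization of Buyer Valuation

Given $\delta\in(0,1/2]$, let $r=O(\log(1/\delta))$ be the least integer $r\ge4$ with $(1-\kappa)^r/\kappa\le\delta$. A dyadic cube of *level* $\ell$ has side $2^{-\ell}$, so $v$ varies on it by at most $h_\ell=2^{-\beta\ell}$.

**Definition 2.** A *local search* in a cube bisects $[0,1]$ in $\lceil\log_2(1/\delta)\rceil$ steps, using rounds that are assigned to it and have contexts in the cube. A step posts the midpoint of the current interval and then posts 0 in the next $r$ assigned rounds, ignoring the decisions in them. Only then is the first decision used: acceptance keeps the upper half, and rejection keeps the lower half. The output is the final left endpoint.

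**Proposition 1.** *Let the buyer be regular.*

*(a) Ending the game after round $t+r$ changes the threshold of round $t$ by at most $\delta$. In particular, if $a_t$ does not affect the next $r$ prices, then $|\tau^v-p_t|\le\delta$.*

*(b) If $\delta\le h_\ell$, the output of a local search in a cube of level $\ell$ is within $3h_\ell$ of $v$ on the whole cube.*

*Proof.* Truncation lowers each continuation value by an amount in $[0,\gamma^rH]$, which gives (a). By (a), the left endpoint of the search interval never exceeds $\sup v+\delta$ and the right endpoint is never below $\inf v-\delta$, where the extrema are over the cube. The final interval has length at most $\delta$, which gives (b). □

### 4.3. Waiting for a Context

The adversary may withhold the contexts that the seller needs. She can wait for them without regret, because the buyer expects them to arrive.

**Definition 3.** An offer is *optional* if the decision on it is ignored. It is *compulsory* if its rejection is answered by price 2 in all remaining rounds.

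Rejecting a compulsory offer yields zero. The buyer therefore accepts it whenever some continuation is worth more than the overcharge.

The *mapping* procedure has parameters $\ell$ and $\mu$, with $\delta\le h_\ell$. Put $\Lambda=3h_\ell$ and start a local search in every cube of level $\ell$. Let $W$ be the union of the cubes whose searches are unfinished, and let $\hat v$ be the search output elsewhere. While $|W|>\mu$, proceed as follows.

- If $x_t\notin W$, make a compulsory offer at $\hat v(x_t)+\Lambda$.
- If $x_t\in W$, assign the round to the search of its cube, and make an optional offer at price 0 in the next round.

**Proposition 2.** *If the buyer is regular and $\mu\ge C\Lambda$, mapping has regret $O(2^{d\ell}\log^2(1/\delta))$, whether or not it terminates.*

*Proof.* A compulsory offer overcharges by at most $2\Lambda$. After accepting it, the buyer can reject the next good and, if that good was in $W$, take the free one that follows. This is worth $\gamma^2D(W)\int v\,dD\ge c\mu>2\Lambda$. So compulsory offers are accepted, and their regret is non-positive. There are $O(2^{d\ell}r\log(1/\delta))$ other rounds. □

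## 5. Bundled Exploiting Search

Assume $d/\beta<\sqrt2$, that is, $d=1$ and $\beta>1/\sqrt2$. Then
$$\alpha=\tfrac18\big(\beta-\tfrac1{2\beta}\big)>0.$$
The algorithm *Bundled Exploiting Search* (BES) runs phases $m=m_0,m_0+1,\dots$, each from scratch, where $m_0$ is a large constant. Phase $m$ uses the parameters
$$N=2^m,\quad\varepsilon=N^{-\beta},\quad\ell_0=\lceil(1-\alpha)m\rceil,\quad\ell_1=\Big\lceil\Big(1+\frac{1/2+\alpha}{\beta}\Big)m\Big\rceil,$$
$$\Lambda=3h_{\ell_0},\quad\delta=h_{\ell_1},\quad\rho=N^{-\beta+5\alpha},\quad b=N^{-3\alpha},\quad k=\lfloor\alpha m\rfloor.$$
Thus $r=O(m)$, and
$$\Lambda\le3N^{-\alpha}\rho b,\qquad\delta\le N^{-\beta-1/2-\alpha},\qquad\rho2^{\ell_1}\le2N^{1-\alpha}.\tag{3}$$
The last inequality is where $\beta>1/\sqrt2$ is needed.

**Stage 1 (mapping).** Run mapping with $\ell=\ell_0$ and $\mu=N^{-\alpha}$. Let $Y$ be the complement of $W$ at its end. Among the level-$\ell_0$ intervals of $Y$ with $\hat v\ge2\kappa/3$, choose some whose union $I$ satisfies $\rho\le|I|\le2\rho$. This is possible because such intervals cover $V\cap Y$ and have length at most $\rho$. On $I$ we have $v\ge\kappa/2$.

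**Stage 2 (queries).** Start a local search in each level-$\ell_1$ interval of $I$, and denote the outputs by $\tilde v$.

A *contract* $\mathcal C$ prescribes for each $x\in Y$ one of three things: an optional offer at a price $\pi(x)$, a compulsory offer at $\pi(x)$, or withholding the good (an optional offer at 2). All our contracts satisfy $|\pi-v|\le4\Lambda$. The payoff $u_{\mathcal C}$ is $(v-\pi)_+$, $v-\pi$, or 0, respectively. The *default* offer is compulsory at $\hat v$. Put
$$F(\mathcal C)=\gamma\int_Y\big(u_{\mathcal C}-(v-\hat v)\big)\,dD,\qquad\text{so that }|F(\mathcal C)|\le5\Lambda.$$
A *query* is a pair $(\mathcal C,q)$ with $|q|=O(m\Lambda)$.

While a query is pending, BES makes compulsory offers at $\hat v+\Lambda$ until a context falls in $I$. That round opens an *episode* of $r+1$ rounds.

1. If the level-$\ell_1$ search containing $x_t$ is unfinished, the first round is assigned to it and the query stays pending. Otherwise the query is *asked* by posting $\tilde v(x_t)-q$.
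2. The second round uses the default offer, except that $\mathcal C$ is used on $Y$ if the query was asked and rejected.
3. The remaining rounds use optional offers at $(\hat v-b)_+$.

Throughout this stage, a round whose context is in the current set $W$ is instead assigned to its level-$\ell_0$ search. It still counts toward the length of an episode. Answers are processed only between episodes. The queries are chosen as in Lemmas 2–4, and the stage ends with the episode of the last one. They produce an estimate $g$ that is constant on the level-$m$ intervals of $Y$.

**Stage 3 (exploitation).** This stage lasts $\lceil N^{1+\beta}/m\rceil$ rounds. BES posts $(g-9\varepsilon)_+$ in a level-$m$ interval until the interval is *flagged*. An interval is flagged once any of the following holds:

- it lies outside $Y$;
- it has been visited $\lceil m^4N^\beta\rceil$ times in this stage;
- a positive price was rejected in it, in this stage, more than $r$ rounds ago.

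A flagged interval runs a local search. After that, it receives optional offers at the positive part of the output minus $4\varepsilon$.

### 5.1. Regret of the BES Algorithm

The buyer is regular throughout this subsection. In Stage 2, call a round a *service round* if it is assigned to a search or belongs to an episode whose first round is. By (3), there are $O(m^3N^{1-\alpha})$ service rounds. We exclude them from the costs in Lemmas 1 and 2.

**Lemma 1.** *All compulsory offers of Stage 2 are accepted. Acceptance of a query implies $F(\mathcal C)\le q+4\delta$, and rejection implies $F(\mathcal C)\ge q-4\delta$. Including the wait for it, a query costs $O(mb)$ if accepted and $O(1)$ if rejected.*

*Proof.* The third round of an episode gives surplus at least $b-\Lambda$ on $V\cap Y$, hence at least $cb$ in expectation. A compulsory offer in the second round overcharges by at most $4\Lambda<\gamma cb$, so it is accepted.

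After a waiting round, the buyer can reject the next good and, if it opened an episode, comply with any compulsory offer in the second round and collect the third-round surplus. By (3), this is worth at least $\gamma^2D(I)(\gamma cb-4\Lambda)>2\Lambda$. So waiting offers are accepted, and their regret is non-positive.

For a query in round $t$, truncate the game after round $t+r$. Compulsory offers in round $t+1$ are still accepted. Given this, the prices in rounds $t+2,\dots,t+r$ do not depend on decisions made from round $t$ on. In the truncated game, therefore,
$$Q_1-Q_0=v(x_t)-\tilde v(x_t)+q-F(\mathcal C).$$
Both implications follow from Prop. 1.

An accepted query costs $O(m\Lambda)$ in the first two rounds, and a rejected one costs at most 2. Each later round of the episode costs at most $b+\Lambda$. □

Split the level-$\ell_0$ intervals of $Y$ into groups $Y_1,\dots,Y_k$, each of volume $\Theta(1/m)$. A *comparison* in group $j$ consists of a number $q_j$ and a contract $\mathcal C_j$ that is default outside $Y_j$. To answer it is to return a true statement among
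$$F(\mathcal C_j)\ge q_j-9\delta,\qquad F(\mathcal C_j)\le q_j+9\delta.$$
The next lemma is the source of the logarithmic gain.

**Lemma 2.** *Any $k$ comparisons, one in each group, can be answered with total regret $O(1)$.*

*Proof.* We may assume $|q_j|\le5\Lambda$, since otherwise the answer is known. Put
$$z_j=F(\mathcal C_j)-q_j,\qquad z(S)=\sum_{j\in S}z_j,\qquad M=\max_{S\subseteq[k]}z(S)\in[0,10k\Lambda].$$
Combine the contracts with indices in $S$ and take $q=\lambda+\sum_{j\in S}q_j$. By Lemma 1, this query compares $z(S)$ with $\lambda$ up to $4\delta$.

Suppose we know that $|M-\bar\lambda|\le\Delta$, starting from $\bar\lambda=0$ and $\Delta=10k\Lambda$. Let $\eta=\max\{\Delta N^{-\alpha},\delta\}$. Lower $\lambda$ from $\bar\lambda+\Delta$ in steps of $\eta$, try all sets $S$ at each value, and stop at the first rejection.

A rejection occurs at the latest when $\lambda<M-4\delta$. This pass therefore uses one rejection and $O(2^kN^\alpha)$ acceptances, and it costs $O(1+mbN^{2\alpha})=O(1)$. The rejected pair $(S,\lambda)$ satisfies
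$$\lambda-4\delta\le z(S)\le M\le\lambda+\eta+4\delta,$$
because either $\lambda$ is the first value or all sets were accepted at the previous one.

Repeat with $\bar\lambda=\lambda$ and $\Delta=5\eta$. After $O(1)$ passes we have $\eta=\delta$, and then
$$\sum_{j\in S}(-z_j)_++\sum_{j\notin S}(z_j)_+=M-z(S)\le9\delta.$$
Membership in $S$ answers all the comparisons. □

It remains to learn $v$ on each group with $O(N/m)$ comparisons. A single level-$m$ interval is worth too little to be measured alone, so we use the following restricted isometry result (Baraniuk et al., 2008). For $1\le s\le n$, there is a matrix $A\in\{\pm1\}^{n'\times n}$ with $n'=O(s\log(en/s))$ such that
$$\tfrac12\|y\|_2\le\|Ay\|_2/\sqrt{n'}\le2\|y\|_2\tag{4}$$
for all $y$ with at most $2s$ non-zero entries. Note that $n'=O(\sqrt{sn})$.

Fix a group and a level $\ell\in[\ell_0,m]$. Let $X_1,\dots,X_n$ be the intervals of this level in the group, so that $n=\Theta(2^\ell/m)$, and write $h=h_\ell$. For prices $\pi_i\ge0$ within $4\Lambda$ of $v$ on $X_i$, define
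$$y_i^\pm=\frac{\kappa\gamma2^\ell}{h}\int_{X_i}\big(\pm(v-\pi_i)\big)_+\,dD.\tag{5}$$

**Lemma 3.** *Let $y$ be $y^+$ or $y^-$. Suppose that $y$ has at most $s$ non-zero entries and $\|y\|_2\le E$. If $0<\eta\le1/2$ and $\eta E\ge\sqrt nN^{-\alpha/2}$, then $O(\sqrt{sn}\log(1/\eta)+m)$ comparisons yield $\hat y$ with $\|\hat y-y\|_2\le\eta E$.*

*Proof.* For $B\subseteq[n]$, let $\mathcal C_B$ be optional at $\pi_i$ on $X_i$ for $i\in B$. On the other intervals of the group, let it withhold the good if $y=y^+$, and be compulsory at $\pi_i$ if $y=y^-$. Since $(v-\pi)_+-(v-\pi)=(\pi-v)_+$, in both cases
$$\sum_{i\in B}y_i-\sum_{i\notin B}y_i=\frac{\kappa2^\ell}h\big(2F(\mathcal C_B)-F(\mathcal C_\emptyset)-F(\mathcal C_{[n]})\big).$$
Determine the last two values of $F$ to within $O(\delta)$ with $O(m)$ comparisons. We can then compare any entry of $Ay$ with any number. By (3), the tolerance is $O(\delta2^\ell/h)=O(\sqrt{nm}\,N^{-\alpha})$, which is at most $w/2$ for $w=\eta E/4$.

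Doubling followed by bisection finds $(Ay)_j$ to within $w$ with $O(\log(2+|(Ay)_j|/w))$ comparisons. By (4), the average of $|(Ay)_j|$ is at most $2E$. By concavity, the total is $O(n'\log(1/\eta))$.

Let $\hat y$ be any vector with at most $s$ non-zero entries that is consistent with these measurements. Then $\|A(\hat y-y)\|_\infty\le2w$, and (4) gives $\|\hat y-y\|_2\le4w$. □

For a function $g$ equal to $g_i$ on $X_i$, define its errors beyond a margin $u$ by
$$e_i(g,u)=\Big(\sup_{X_i}|v-g_i|/h-u\Big)_+.$$

**Lemma 4.** *In each group, $O(N/m)$ comparisons yield a level-$m$ estimate $g$ with $\|e(g,6)\|_2\le\sqrt n/m^6$.*

*Proof.* We always clip $g$ to $[\hat v-\Lambda,\hat v+\Lambda]\cap[0,1]$. This interval contains $v$, so clipping increases no error.

*One step.* Suppose that $\|e(g,u)\|_2\le E$, $0<\theta\le1$ and $2\le u\le6-2\theta$. The vector $e=e(g,u+\theta)$ has at most $E^2/\theta^2$ non-zero entries.

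Define $y^+$ by (5) with prices $g_i+(u+\theta)h$, and $y^-$ with prices $(g_i-(u+\theta)h)_+$. These prices are within $2\Lambda+6h\le4\Lambda$ of $v$. At most one of $y_i^\pm$ is non-zero, and we put $y=y^+-y^-$. The density of $\kappa\gamma D$ lies in $[\kappa^3,1]$, so
$$\kappa^3(e_i-1)_+\le|y_i|\le e_i,\qquad\text{and}\qquad|y_i|\ge\vartheta:=\kappa^3(\theta/2)^3\ \text{ if }e_i\ge\theta.$$
For the last bound, Hölder continuity keeps the integrand at least $\theta h/2$ on a fraction $(\theta/2)^{1/\beta}\ge(\theta/2)^2$ of $X_i$.

Let $\Gamma(z)=z+\operatorname{sign}(z)\min\{1,|z|/\vartheta\}$, and consider the ideal update $g_i^*=g_i+h\Gamma(y_i)$. If $e_i=0$, nothing moves. Otherwise assume by symmetry that $\sup_{X_i}(v-g_i)=(u+\theta+e_i)h$. Since $0\le\Gamma(y_i)\le e_i+1$ and $u\ge2$, we still have $g_i^*\le v$ on $X_i$. If $e_i\ge\theta$, then $\Gamma(y_i)\ge1+\kappa^3(e_i-1)_+\ge\kappa^3e_i$. In every case,
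$$e_i(g^*,u+2\theta)\le(1-\kappa^3)e_i.$$

Estimate $y^+$ and $y^-$ by Lemma 3 with $\eta=\kappa^3\vartheta/8$, and update with the estimates. Since $\Gamma$ is $(2/\vartheta)$-Lipschitz, the new function $g'$ satisfies
$$\|e(g',u+2\theta)\|_2\le(1-\kappa^3/2)E.$$

*One level.* Suppose that $\|e(g,0)\|_2\le14\sqrt n$. Starting from $u=2$, run steps $j=1,2,\dots$ with
$$\theta_j=j^{-2},\qquad E_j=14\sqrt n\,(1-\kappa^3/2)^{j-1},$$
until the bound falls below $\sqrt n/m^6$. The margin stays below $2+\pi^2/3<6$.

There are $O(\log m)$ steps. In each of them $\eta E_j\ge\sqrt n/m^{O(1)}$, so Lemma 3 applies. The number of comparisons is
$$\sum_jO\big(\sqrt n\,E_j\,j^2\log(2j)+m\big)=O(n+m\log m).$$

*All levels.* At level $\ell_0$, the function $g=\hat v$ satisfies the starting condition. At the end of a level, $\|e(g,0)\|_2\le7\sqrt n$. Halving the intervals divides $h$ by at most 2, so the starting condition holds at the next level. Summing over $\ell\le m$ gives $O(N/m)$ comparisons. □

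**Theorem 1.** *Let $d=1$ and $1/\sqrt2<\beta\le1$. For every regular buyer, every $T\ge2$ and all contexts, BES has*
$$\mathrm{SReg}=O\big(T^{1/(1+\beta)}(\log T)^{-\beta/(1+\beta)}\big).$$

*Proof.* We show that phase $m$, complete or not, costs $O(N/m)$. Stage 1 and the service rounds cost $O(m^3N^{1-\alpha})$. Running Lemma 4 in all groups in parallel costs $O(N/m)$ by Lemma 2.

For Stage 3, write $e_i=e_i(g,6)$ for the level-$m$ intervals of $Y$. Then $\sum e_i^2\le N/m^{12}$, and hence $\sum e_i\le N/m^6$. In an unflagged interval with $e_i\le1$, a positive price is at least $2\varepsilon>\delta$ below the value, so it is accepted by Prop. 1. The number of flagged intervals is therefore
$$O\big(N^{1-\alpha}+N/m^5+N/m^{12}\big).$$
Each costs $O(m^2)$ for its search and for the positive prices rejected before it, and at most $7\varepsilon$ per round afterwards.

Every other round in interval $i$ costs at most $(15+e_i)\varepsilon$, and there are at most $\lceil m^4N^\beta\rceil$ such rounds. So Stage 3 costs
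$$O\Big(\varepsilon N^{1+\beta}/m+m^4\sum_ie_i+N/m^3\Big)=O(N/m).$$

If the last phase started is $M>m_0$, the previous exploitation stage was completed, so $2^M=O((T\log T)^{1/(1+\beta)})$. The total regret is $O(2^M/M)$, which gives the claim. □

### 5.2. Optimality of the BES Algorithm

Now let $d$ and $\beta$ be arbitrary. All our lower bounds use the following family. Split a fixed cube $X_0\subseteq\mathbb X$ into $N$ equal cubes $X_i$, and put
$$\varepsilon=N^{-\beta/d},\qquad\phi_i(x)=\tfrac14\operatorname{dist}(x,\mathbb R^d\setminus X_i)^\beta,\qquad v_\omega=v_0+\sum_i\omega_i\phi_i,\quad\omega\in\{0,1\}^N.$$
The sum has Hölder constant at most $1/4$. Also $\phi_i\le\varepsilon/4$, and all $\phi_i$ have the same integral, of order $\varepsilon/N$. Until Sec. 7, take $X_0=\mathbb X$ and $v_0=1/2$.

**Theorem 2.** *Let $\gamma\in[\kappa,1-\kappa]$ and let $D$ be uniform. Every deterministic algorithm, even one that knows $T,\gamma,D$, has regret*
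$$\Omega\big(T^{d/(d+\beta)}(\log T)^{-\beta/(d+\beta)}\big)$$
*for some contexts and some regular buyer with this discount and belief.*

*Proof.* By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), for $N\ge8$ there are at least $2^{N/8}$ binary vectors at pairwise Hamming distance at least $N/8$. Keep those of the most common weight. For large $N$, this gives a family $\mathcal V$ of at least $2^{N/9}$ valuations whose distinct members satisfy
$$\int(v-v')=0,\qquad\int(v-v')_+\ge c_1\varepsilon.$$

Let $J^v(\mathfrak h,x)$ be the expected discounted number of rejections in $X_0$ by buyer $v$, from the current round on. Let $J^v(\mathfrak h)$ be its average over $x$.

Buyer $v$ can imitate buyer $v'$. Since $G^{v'}\ge0$ and $v-v'$ has mean zero, this gives
$$G^v(\mathfrak h,x)\ge(v-v')(x)-\varepsilon J^{v'}(\mathfrak h,x).$$
As $G^v\ge0$, we may replace $v-v'$ by its positive part. Integrating,
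$$U^v(\mathfrak h)+\varepsilon J^{v'}(\mathfrak h)\ge c_1\varepsilon.$$
Say that $\mathfrak h$ *fits* $v$ if $U^v(\mathfrak h)+\varepsilon J^v(\mathfrak h)<c_1\varepsilon/2$. By the last inequality, a history fits at most one member of $\mathcal V$.

Draw $v$ uniformly from $\mathcal V$, and draw the contexts independently from $D$. Let $K$ count the rejections in $X_0$. We have $\sum_t\mathbb EJ^v(\mathfrak h_t)\le H\,\mathbb EK$ and $v\ge1/4$ on $X_0$, so (2) gives
$$\mathbb E\,\mathrm{SReg}\ge c\,\mathbb E\big[K+\varepsilon\,\#\{t:\mathfrak h_t\text{ does not fit }v\}\big].\tag{6}$$

Take $N\asymp(T\log T)^{d/(d+\beta)}$ and $K_0=\lfloor N/(20\log_2(T+1))\rfloor$. For fixed contexts and large $T$, at most $(T+1)^{K_0+1}\le|\mathcal V|/2$ histories contain at most $K_0$ rejections. With probability at least $1/2$, therefore, either $K>K_0$ or no history of the play fits $v$. So the expected regret is $\Omega(\min\{K_0,\varepsilon T\})$, as claimed. □

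## 6. Lower Bound above the Threshold

Above $\sqrt2$, the adversary can hide the value of every bundle by slightly perturbing the values of the goods actually shown.

**Theorem 3.** *Let $d/\beta>\sqrt2$, let $\gamma\in[\kappa,1-\kappa]$, and let $D$ be uniform. Every deterministic algorithm, even one that knows $T,\gamma,D$, has regret $\Omega(T^{d/(d+\beta)})$ for some contexts and some regular buyer with this discount and belief.*

*Proof.* Take $N\asymp T^{d/(d+\beta)}$. Since $d^2>2\beta^2$, we can fix $\sigma>0$ with
$$\frac{\beta(1+\sigma)}d<\frac{\beta+d/2}{d+\beta}.$$
Put $\varrho=T^{-(1+\sigma)/d}$ and $\xi=\varrho^\beta$. Then
$$\varepsilon\sqrt{(\log T)/N}=o(\xi),\qquad\xi=o(\varepsilon).\tag{7}$$
We first simulate a play, and then find a buyer for whom it is exactly optimal.

*The simulation.* Draw $\omega$ and the contexts independently and uniformly. Join two contexts if their distance is at most $2\varrho$. Let $j_t$ be the size of the component of $x_t$ in the graph on $x_1,\dots,x_t$.

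We maintain a perturbation $f_t$, with $f_1=0$, and a set of *open* cubes, whose bits have been inspected. Let $\bar\tau_t$ be the expectation of $\tau^{v_\omega}(\mathfrak h_t,x_t)$ given $x_{1:t}$ and the bits inspected before round $t$.

If $1/2+f_t(x_t)\ge\bar\tau_t$, set $a_t=1$. Otherwise open the cube containing $x_t$, and set $a_t=1$ exactly when $v_\omega(x_t)+f_t(x_t)\ge\bar\tau_t$. Then add a tent:
$$f_{t+1}(x)=f_t(x)+(2a_t-1)\,4^{-j_t}\xi\,\big(1-\|x-x_t\|/\varrho\big)_+.$$
The bits of closed cubes remain conditionally independent and uniform. Each newly opened cube gives a rejection with conditional probability at least $1/2$.

*The perturbation is admissible.* Tents that are non-zero at a given point have pairwise joined centers, so their indices $j_t$ increase strictly with $t$. Hence $|f_t|\le\xi/3$.

The tent added in round $t$ has Hölder constant at most $4^{-j_t}$. Only tents that are non-zero at $x$ or at $y$ contribute to $f_t(x)-f_t(y)$, so $f_t$ has Hölder constant at most $2/3$. For large $T$, the function $v=v_\omega+f_{T+1}$ is thus the valuation of a regular buyer.

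*The simulated decisions are optimal for $v$.* Let $L=\lceil3/\sigma\rceil$. The probability that some component has more than $L$ points is at most $T^{L+1}(4L\varrho)^{dL}=O(T^{-2})$.

By (1), flipping one bit changes the threshold at a fixed history by $O(\varepsilon/N)$. McDiarmid's inequality (1989) states that a function of at most $N$ independent variables with differences bounded by $\Delta$ deviates from its mean by more than $z$ with probability at most $2e^{-2z^2/(N\Delta^2)}$. Apply it to the closed bits. We obtain an event $\mathcal E$ of probability $1-O(T^{-2})$ on which, for all $t$,
$$j_t\le L,\qquad|\tau^{v_\omega}(\mathfrak h_t,x_t)-\bar\tau_t|\le C\varepsilon\sqrt{(\log T)/N}.$$

Moreover, $\|f_{T+1}\|_1\le T(2\varrho)^d\xi=o(\xi)$. By (1) and (7), on $\mathcal E$ we have $|\tau^v(\mathfrak h_t,x_t)-\bar\tau_t|=o(\xi)$ uniformly in $t$.

At the point $x_t$, later tents cancel at most a third of the tent of round $t$. So on $\mathcal E$,
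$$(2a_t-1)\big(v(x_t)-\bar\tau_t\big)\ge\tfrac23\,4^{-L}\xi.$$
For large $T$, each $a_t$ is therefore the unique optimal decision of buyer $v$ on this event.

*The regret.* The function $v$ depends on future contexts, so we apply (2) to $v_\omega$ instead. Let
$$R=\sum_t\big(v_\omega(x_t)-a_tp_t\big),\qquad\zeta_t=|f_t(x_t)|+|\tau^{v_\omega}(\mathfrak h_t,x_t)-\bar\tau_t|.$$
By (1), $\zeta_t$ is bounded, so $\mathbb E\zeta_t=O(\xi)$. The decision rule gives $G_t-Q_{a_t}\le\zeta_t$. If $x_t\in X_i$ and this cube is still closed after round $t$, then
$$G_t\ge Q_1-Q_0\ge\omega_i\phi_i(x_t)-\zeta_t,$$
and $\omega_i$ is conditionally uniform. In all other rounds, $G_t\ge0$.

Let $\nu$ be the expected number of cubes ever opened. Then
$$\sum_t\mathbb EG_t\ge c\varepsilon T(1-\nu/N)-\varepsilon\nu/8-O(T\xi).$$
Here the first term counts the cubes that are closed before each round, and the second removes the rounds that open a cube.

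Rejections contribute at least $\nu/4$ to (2). Hence
$$\mathbb ER\ge\nu/8+c'\varepsilon T(1-\nu/N)-O(T\xi)=\Omega(N),$$
because $\varepsilon T\asymp N$ and $\xi=o(\varepsilon)$. Since $R\le T$ always, some outcome in $\mathcal E$ has $R=\Omega(N)$. For that outcome, the regret against $v$ is at least $R-T\xi/3=\Omega(N)$. □

For $\beta=1$, Th. 1–3 and the guarantee of PELS give the second row of the table in Sec. 1.

## 7. Extensions and Discussion

### 7.1. Worthless Goods

The proof of Th. 3 needs freedom to perturb the value of each good shown. This freedom disappears if some goods are known to be worthless, for example impressions outside the advertiser's market. Rejections of such goods are also free.

**Theorem 4.** *Suppose that the buyer is regular and the seller knows a Borel set $Z$ with $|Z|\ge\kappa$ on which $v=0$. There is a deterministic horizon-independent algorithm whose regret, for all contexts, is $O(T^{1-\beta/d})$ if $d>\beta$ and $O(\log T)$ if $d=\beta=1$. For some such $Z$, every deterministic algorithm has worst-case regret $\Omega(T^{1-\beta/d})$.*

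*Proof.* First run mapping with constant parameters, at cost $O(1)$. If it ends, every point is within $2\mu^{1/d}$ of a mapped cube. So we obtain $g:\mathbb X\to[0,1]$ with $\|g-v\|_\infty\le\Lambda$, where $\Lambda$ is as small a constant as we wish. We then repeat a *ballot* that replaces $\Lambda$ by $3\Lambda/4$.

*The ballot.* Split $\mathbb X$ into $n=\Theta(\Lambda^{-d/\beta})$ equal cubes $X_i$ on which $v$ varies by at most $h=\Lambda/12$. Let $g_i$ and $v_i$ be the values of $g$ and $v$ at their centers.

Choose disjoint sets $P_1,\dots,P_n\subseteq\{g\ge\kappa/2\}$, each of volume $w=\kappa^2h/(4n^2)$, and let $P$ be their union. This is possible because $V\subseteq\{g\ge\kappa/2\}$, and we have $v\ge\kappa/4$ on $P$. Put $b=C\Lambda$, and let $r$ correspond to $\delta=\kappa^2w/8$.

For $i=1,\dots,n$, do the following.

1. Make compulsory offers at $g+\Lambda$ until a context falls in $Z$.
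2. Post 0 for that good and record the decision as bit $i$.
3. Make one optional offer at $(g-b)_+$.

Next hold one *audit* round with an optional offer. On $X_i\setminus P$, the price is $g_i$ if bit $i$ is 1. On $P_i$, the price is 0 if bit $i$ is 0. In all other cases it is 2. Finish with $r$ optional offers at $(g-b)_+$.

As in Prop. 2, compulsory offers are accepted, since the prospect of step 3 is worth at least $c(b-\Lambda)>2\Lambda$ when $C$ is large and $\Lambda$ is small.

*The bits are correct.* Changing bit $i$ from 0 to 1 changes the expected audit surplus by
$$z_i=\int_{X_i\setminus P}(v-g_i)_+\,dD-\int_{P_i}v\,dD.$$
If $v_i\ge g_i+2h$, then $z_i\ge\kappa h/(2n)-w/\kappa\ge2\delta$. If $v_i\le g_i-2h$, then $z_i\le-2\delta$.

Suppose that the audit occurs by round $T$ and that, in one of these two cases, the buyer chose the bit against the sign of $z_i$. He could have flipped the bit at no immediate cost, copied his optimal continuation until the audit, played myopically in the audit and the next $r$ rounds, and rejected afterwards.

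This changes nothing unless the audit is reached. If it is reached, the expected gain, discounted to the audit round, is at least $|z_i|-\gamma^rH\ge\delta$. Under his belief, the audit is reached with positive probability: if all further contexts lie in $Z$, there are no compulsory offers and the audit comes no later than in the actual play. This contradicts optimality.

Now set the new estimate on $X_i$ to $g_i+\Lambda/2$ if bit $i$ is 1 and to $g_i-\Lambda/2$ otherwise, clipped to $[0,1]$. Its error is at most $\Lambda/2+3h=3\Lambda/4$.

*The regret.* A ballot costs $O((n+r)\Lambda+1)=O(\Lambda^{1-d/\beta})$. A completed ballot lasts at least $n$ rounds, so every ballot started has $\Lambda^{-d/\beta}=O(T)$. Summing over ballots gives the upper bounds.

*The lower bound.* Let $x^1$ denote the first coordinate, and take
$$Z=\{x^1\le1/4\},\qquad X_0=[3/4,1]^d,\qquad v_0(x)=\tfrac12(x^1-1/4)_+.$$
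The derivation of (6) applies to this family. Choose $N\asymp T$ with $N\ge9(T+1)$. For fixed contexts there are fewer than $2^T\le|\mathcal V|/2$ histories, so with probability at least $1/2$ none fits $v$. By (6), the expected regret is $\Omega(\varepsilon T)=\Omega(T^{1-\beta/d})$. □

The truthful lower bound of Sec. 3 can be run inside this cube $X_0$. The polynomial gain is therefore due to the buyer's foresight, and knowledge of $Z$ alone does not provide it.

### 7.2. On the Assumptions

Some regularity is necessary. A buyer whose belief is concentrated on one worthless good has $U^v\equiv0$ and behaves truthfully for every $\gamma$. Thus PELS remains optimal over the unrestricted class of Drutsa (2020).

Both of our algorithms rely on the seller's commitment and on optimal play by the buyer. In Th. 4, the incentives for early bits can be exponentially small. We make no claim about computational efficiency.

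The case $d/\beta=\sqrt2$ is open. The proof of Th. 3 builds the valuation along the play, so it does not cover randomized sellers facing an oblivious adversary.

## 8. Conclusions

We determined the minimax regret of deterministic Lipschitz pricing against regular strategic buyers. The rate of PELS can be improved by exactly a factor of order $\sqrt{\log T}$ in dimension one and cannot be improved in higher dimensions. Along the Hölder scale, the change occurs at $d/\beta=\sqrt2$. A known set of worthless goods of constant volume allows a polynomial improvement in every dimension.
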